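\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ctl}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\w}{\omega}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\lift}{\mathit{lift}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\step}[1]{\xrightarrow{#1}}

\begin{document}

\title{Controller Synthesis for Ordinal Automata without Determinization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cachat proved that the control problem of Demri and Nowak can be solved
in double exponential time, with controllers of double exponential size,
both measured in the number of states of the product of the system with
the automaton of the negated specification. We give an elementary proof.
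Determinization and parity games are replaced by a direct argument that
shrinks a controller by comparing finite lists of ordinals.
\end{abstract}

\section{Introduction}

\paragraph{Controlling Zeno behaviors.}
A ball may bounce infinitely often between two clock ticks of the
computer that controls it. Demri and Nowak \cite{DN05} describe such a
system by an ordinal automaton $\A_\Sys$, whose executions have length
$\w^k$, and specify it by a formula $\psi$ of a temporal logic
$\mathrm{LTL}(\w^k)$. The controller takes part in one step out of every
$\w^{k-1}$, and even then it sees only some of the actions. The control
problem asks for a controller that enforces $\psi$.

Cachat \cite{Cac06} solved this problem in time double exponential in the
number of states of $\A_\Sys\times\A_{\neg\psi}$, and showed that double
exponential memory is enough. His proof describes the bad observations by
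a Muller automaton and converts it to a B\"uchi automaton. It goes on to
a Rabin automaton by Safra's construction \cite{Saf88}, and to a parity
automaton by index appearance records. It ends with the positional
determinacy of parity games and an algorithm for solving them.

\paragraph{Our contribution.}
We prove the same theorem, with the same measure of complexity, and stop
transforming automata at the B\"uchi automaton. A correct controller,
finite or not, can be annotated with ordinal ranks. We list the ranks
present at a state, classify the lists by their order pattern, and keep
the lexicographically least list of each class. The result is a small
controller, and it is still correct (Proposition~\ref{prop:small}). The
ranks can therefore be taken to be bounded integers, and a controller is
found by repeatedly deleting vertices from a finite graph. Once the
problem is stated in terms of automata, the proof uses nothing beyond
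basic facts about well-founded orders.

\paragraph{Related work.}
The proof in \cite{Cac06} can be shortened by producing a parity
automaton more directly \cite{Pit07,EKRS17,HP06}, but one must then
justify that construction and solve a parity game. The ``Safraless''
method of Kupferman and Vardi \cite{KV05}, developed by Schewe and
Finkbeiner \cite{SF07} and by Filiot, Jin and Raskin \cite{FJR09}, is the
closest to ours. Our final algorithm is essentially the one of
\cite{SF07,FJR09}. In these works determinization leaves the algorithm
but stays in the proof: together with the existence of positional
strategies, it provides the bound on the size of a controller.
Proposition~\ref{prop:small} proves such a bound directly. This argument
is the only part of the paper that we believe to be new.

Its ingredients have a history. Ordinal annotations appear in
\cite{Koz88,SE89,Kla94}. In particular Kozen \cite{Koz88} combines them
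with well-quasi-orders to obtain finite models for the $\mu$-calculus, by
an argument that gives no size bound. Selecting a least tuple of ordinals
is a classical way to obtain positional strategies \cite{EJ91}. Lists
whose entries can only advance go back to appearance records \cite{GH82},
and ours are updated much like the lists of states in \cite{EKRS17}.
Finally, Section~\ref{sec:buchi} follows \cite{Cac06}, except that we
compute the summaries by hand instead of appealing to \cite{Car02}.

\paragraph{Plan of the paper.}
Section~\ref{sec:def} states the control problem and
Section~\ref{sec:solve} solves it. Section~\ref{sec:ex} applies the
shrinking argument to a bouncing ball.

\section{Automata and Control on Transfinite Sequences}\label{sec:def}

\subsection{Ordinal Automata}

An \emph{ordinal automaton} $(Q,\Sigma,\delta,E,I,F)$ has finite sets $Q$
of states and $\Sigma$ of letters, one-step transitions
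$\delta\subseteq Q\times\Sigma\times Q$, limit transitions
$E\subseteq 2^Q\times Q$, and initial and final states $I,F\subseteq Q$.
A \emph{path of length $\alpha$} reading $w:\alpha\to\Sigma$ is a map
$r:\alpha+1\to Q$ such that
\begin{itemize}
\item $(r(\beta),w(\beta),r(\beta+1))\in\delta$ for all $\beta<\alpha$;
\item $(P,r(\beta))\in E$ for every limit ordinal $\beta\le\alpha$, where
$P$ is the set of states that $r$ visits cofinally often below $\beta$.
\end{itemize}
The word $w$ is \emph{accepted} if some such path has $r(0)\in I$ and
$r(\alpha)\in F$.

The automaton is of \emph{level} $k$ if its states can be given levels in
$\{0,\dots,k\}$ as follows. Final states have level $k$. One-step
transitions go from a level below $k$ to level $0$. For $(P,q)\in E$, the
level of $q$ is one more than the largest level in $P$.

\subsection{Control Problem}\label{sec:problem}

Let $\Act_c\subseteq\Act_o\subseteq\Act$ be the finite sets of
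controllable actions, observable actions and all actions. The input
consists of these sets, an ordinal automaton $\A_\Sys$ of level $k\ge1$
over $\Sigma=2^{\Act}$, and an $\mathrm{LTL}(\w^k)$ formula $\psi$. By
\cite{DN05} one can construct an ordinal automaton $\A_{\neg\psi}$ that
accepts a word of length $\w^k$ iff it violates $\psi$. The logic plays no
other role. As in \cite{Cac06} we work with the product
\[
 \A=\A_\Sys\times\A_{\neg\psi}=(Q,\Sigma,\delta,E,I,F),
\]
which accepts the executions of the system violating $\psi$, and we
measure complexity in $n=|Q|$.

A \emph{controller} $\Ctl$ is a transition system over the alphabet
$2^{\Act_o}$ with an initial state, in which every state $c$ satisfies:
\begin{description}
\item[(obs)] there is a loop $c\step{\emptyset}c$;
\item[(unc)] for each $o\subseteq\Act_o\setminus\Act_c$ there is a
transition $c\step{b}c'$ with $b\setminus\Act_c=o$.
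\end{description}
We allow infinitely many states. Every infinite path from the initial
state is an \emph{execution}. A finite controller is regarded as an
ordinal automaton of level $1$ by adding a final state, with a limit
transition to it from every nonempty set of the other states. These
additions are left implicit.

The \emph{observation} of a word $w$ of length $\w^k$ is the $\w$-word
$b_0b_1\cdots$ given by $b_i=w(\w^{k-1}\cdot i)\cap\Act_o$. An $\w$-word
is \emph{bad} if it is the observation of a word accepted by $\A$. A
controller is \emph{correct} if
\begin{description}
\item[(prod)] none of its executions is labeled by a bad word.
\end{description}
In \cite{DN05,Cac06} this condition is written as the emptiness of the
synchronous product $\lift_k(\Ctl)\times\A$. The meaning is the same: the
automaton $\lift_k(\Ctl)$ accepts a word of length $\w^k$ iff $\Ctl$
accepts its letters at positions $\w^{k-1}\cdot i$ \cite{DN05}, and the
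product synchronizes on $\Act_o$.

The \emph{control problem} is to output a finite correct controller, or
to report that there is none.

\begin{remark}\label{rem:loop}
The loop in (obs) belongs to the definition in \cite{Cac06}, but the game
constructed there does not mention it. Our proof covers both readings.
For controllers without this loop, ignore every reference to (obs) below.
\end{remark}

\section{Solving the Control Problem}\label{sec:solve}

We first recognize the bad words by a B\"uchi automaton. We then express
correctness by ranks on the states of this automaton, and use the ranks
to shrink controllers.

\subsection{A B\"uchi Automaton for the Bad Words}\label{sec:buchi}

\paragraph{Summaries.}
The \emph{summary} of a path $r$ of length $\alpha>0$ reading $w$ is
\[
 \bigl(r(0),\;w(0),\;\{r(\beta):\beta<\alpha\},\;r(\alpha)\bigr).
\]
Concatenation of paths corresponds to the product
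$(p,a,P,q)\cdot(q,a',P',q')=(p,a,P\cup P',q')$. Let $\R_j$ be the set of
summaries of the paths of length $\w^j$ in $\A$, and let $\R_j^+$ be its
closure under this product.

Cut $\w^{j+1}$ into $\w$ blocks of length $\w^j$. A state is visited
cofinally often iff it is visited in infinitely many blocks. Hence:
\begin{itemize}
\item[$(*)$] A path of length $\w^{j+1}$ is the same thing as an
$\w$-sequence of paths of length $\w^j$, with summaries
$(q_i,a_i,P_i,q_{i+1})$, followed by a limit transition
$(P_\infty,q)\in E$. Here $P_\infty$ is the set of states that lie in
infinitely many $P_i$.
\end{itemize}

\begin{proposition}\label{prop:sum}
We have $\R_0=\{(p,a,\{p\},q):(p,a,q)\in\delta\}$ and
\[
 \R_{j+1}=\{(p,a,P\cup P',q):
 (p,a,P,p'),\,(p',a',P',p')\in\R_j^+,\ (P',q)\in E\}.
\]
\end{proposition}

\begin{proof}
The first equality is the definition. For $\supseteq$ in the second,
follow a path for $(p,a,P,p')$ by $\w$ copies of a path for
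$(p',a',P',p')$. Then $P_\infty=P'$ and $(*)$ applies.

For $\subseteq$, decompose a path as in $(*)$. Choose $i\ge1$ such that
$q_i$ recurs infinitely often in $q_0q_1\cdots$ and $P_h\subseteq P_\infty$
for all $h\ge i$. Choose $i'>i$ with $q_{i'}=q_i$ and
$P_i\cup\dots\cup P_{i'-1}=P_\infty$. The blocks $0,\dots,i-1$ and the
blocks $i,\dots,i'-1$ give the two required elements of $\R_j^+$. \qed
\end{proof}

\paragraph{The automaton $\B$.}
Our B\"uchi automaton has \emph{marked} transitions, and a run is
accepting if it takes marked transitions infinitely often. It guesses
$P_\infty$ and waits for each of its elements in turn.

Let $\Fam$ consist of the nonempty sets $G$ with $(G,q)\in E$ for some
$q\in F$. Order each $G\in\Fam$ cyclically, and write $g^+$ for the
successor of $g$ in $G$. The automaton $\B$ has the state set
\[
 V=Q\cup\{(q,G,g):q\in Q,\ g\in G\in\Fam\}
\]
and the initial states $I$. Each $(p,a,P,q)\in\R_{k-1}$ contributes the
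following transitions, labeled by $a\cap\Act_o$:
\begin{itemize}
\item from $p$ to $q$ and to every $(q,G,g)$;
\item from $(p,G,g)$ to $(q,G,g)$, if $P\subseteq G$ and $g\notin P$;
\item a marked one from $(p,G,g)$ to $(q,G,g^+)$, if $P\subseteq G$ and
$g\in P$.
\end{itemize}
Put $N=|V|$, so that $N\le n+n^22^{n-1}\le n^22^n$.

\begin{proposition}\label{prop:buchi}
The automaton $\B$ accepts exactly the bad words.
\end{proposition}

\begin{proof}
By $(*)$, a word $b_0b_1\cdots$ is bad iff there are summaries
$(q_i,a_i,P_i,q_{i+1})\in\R_{k-1}$ with $q_0\in I$, $a_i\cap\Act_o=b_i$
and $P_\infty\in\Fam$. Now $P_\infty=G$ iff $P_i\subseteq G$ for all large
$i$ and each $g\in G$ lies in infinitely many $P_i$. This holds iff some
run of $\B$ along these summaries enters the states $(q,G,g)$, continues
forever, and advances $g$ infinitely often. \qed
\end{proof}

\subsection{Rankings}

A \emph{ranking} is a partial map from $V$ to the ordinals. For rankings
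$x,y$ and $b\subseteq\Act_o$, write $x\step{b}y$ if, for every transition
$s\step{b}s'$ of $\B$ with $x(s)$ defined,
\[
 y(s')\text{ is defined and }y(s')\le x(s),
 \text{ strictly if the transition is marked.}
\]
Any set of rankings is thus a transition system. A \emph{certificate} is
a set $X$ of rankings that satisfies (obs) and (unc), together with an
initial state $\xin\in X$ defined on all of $I$.

\begin{proposition}\label{prop:rank}
Every certificate is a correct controller. Conversely, if there is a
correct controller, then there is a certificate. If this controller has a
finite number $m$ of states, then there is a certificate whose rankings
take their values in $\{0,\dots,mN-1\}$.
\end{proposition}

\begin{proof}
Take an execution $x_0x_1\cdots$ of a certificate and a run
$s_0s_1\cdots$ of $\B$ on the same word. The ordinals $x_i(s_i)$ are all
defined, never increase, and decrease at each marked transition. So the
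run is not accepting.

Conversely let $\Ctl$ be correct, with initial state $c_0$. Draw an edge
from $(c,s)$ to $(c',s')$ whenever $c\step{b}c'$ in $\Ctl$ and
$s\step{b}s'$ in $\B$ for some $b$, and mark it if the latter transition
is marked. Keep only the pairs reachable from $\{c_0\}\times I$. Write
$v\prec u$ if some path from $u$ to $v$ contains a marked edge. An
infinite descending chain would give an execution of $\Ctl$ whose label
is accepted by $\B$. So $\prec$ is well founded, and we can define
\[
 \mathrm{rk}(u)=\sup\{\mathrm{rk}(v)+1:v\prec u\}.
\]
For an edge from $u$ to $u'$, $v\prec u'$ implies $v\prec u$, hence
$\mathrm{rk}(u')\le\mathrm{rk}(u)$. If the edge is marked, then
$u'\prec u$ and the inequality is strict.

Put $x_c(s)=\mathrm{rk}(c,s)$ for the reachable pairs $(c,s)$. Then
$c\step{b}c'$ implies $x_c\step{b}x_{c'}$, so the rankings $x_c$ form a
certificate with $\xin=x_{c_0}$. If $\Ctl$ has $m$ states, a descending
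chain has at most $mN$ elements, so all ranks are below $mN$. \qed
\end{proof}

\subsection{Small Controllers}

We come to the main step. Put $M=(N^2+1)^N$.

\begin{proposition}\label{prop:small}
If there is a certificate $X$, then there is a correct controller $\D$
with at most $M$ states.
\end{proposition}

\begin{proof}
A \emph{node} is a pair $(x,L)$, where $x\in X$ and $L$ lists the values
of $x$ in some order, without repetition. Its \emph{type} is the partial
map that sends each $s$ in the domain of $x$ to the pair $(i,j)$ such
that $x(s)$ is the $i$-th entry of $L$ and the $j$-th smallest value of
$x$. There are at most $M$ types. Nodes of one type have lists of one
length, and tuples of ordinals of a fixed length are well ordered
lexicographically. So for each type that occurs we can choose a
\emph{representative}, a node of this type whose list is
lexicographically least.

\smallskip\noindent\emph{Construction.}
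We define two kinds of steps from a node $(x,L)$ to a node $(y,L')$. Each
comes with a partial map $f$ from the entries of $L$ to those of $L'$.
\begin{itemize}
\item A \emph{move} follows a transition $x\step{b}y$ of $X$. The map $f$
rounds down: $f(\alpha)$ is the greatest value of $y$ that is at most
$\alpha$, if there is one. To obtain $L'$, write the defined images
$f(\alpha)$ in the order of $L$, then all values of $y$ in increasing
order, and keep only the first occurrence of each ordinal.
\item A \emph{jump} goes to the representative $(y,L')$ of the type of
$(x,L)$. The map $f$ sends the $i$-th entry of $L$ to the $i$-th entry of
$L'$. Since the types agree, $f$ is strictly increasing and $y=f\circ x$.
\end{itemize}
The states of $\D$ are the representatives. Its $b$-transitions consist
of a move along a $b$-transition of $X$ followed by a jump. Its initial
state represents the type of some node $(\xin,L)$. Condition (unc) is
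inherited from $X$. So is (obs), because the move along
$x\step{\emptyset}x$ does not change the node, and neither does the jump
from a representative.

\smallskip\noindent\emph{Three properties of steps.}
Suppose that $\B$ has an accepting run on the label of an execution of
$\D$. Split each transition of the execution into its move and its jump.
This gives nodes $(x_t,L_t)$ and maps $f_t$ for $t<\w$. Let the run
advance during moves and wait during jumps, and let $s_t$ be its state at
time $t$. By induction $\rho_t=x_t(s_t)$ is always defined. For entries
$\alpha,\beta$ of $L_t$ we have:
\begin{itemize}
\item[(a)] If $\alpha\ge\rho_t$, then $f_t(\alpha)$ is defined and
$f_t(\alpha)\ge\rho_{t+1}$.
\item[(b)] If $\alpha<\beta=f_t(\beta)$, then $f_t(\alpha)<\beta$ when
defined.
\item[(c)] If $\alpha$ has position $i$ in $L_t$, then $f_t(\alpha)$, when
defined, has position at most $i$ in $L_{t+1}$. If it has position $i$,
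then the prefix of length $i$ of $L_{t+1}$ is lexicographically at most
that of $L_t$.
\end{itemize}
For a jump, (a) and (b) hold because $f_t$ is strictly increasing and
sends $\rho_t$ to $\rho_{t+1}$, and (c) holds by the choice of
representatives. For a move, (a) holds because $\rho_{t+1}$ is a value of
$x_{t+1}$ and $\rho_{t+1}\le\rho_t$, and (b) holds because $f_t$ rounds
down. As for (c), at most $i-1$ ordinals are written before
$f_t(\alpha)$. If it ends up in position $i$, then $L_{t+1}$ begins with
the first $i$ entries of $L_t$, each rounded down.

\smallskip\noindent\emph{The contradiction.}
The \emph{thread} born at time $t$ is the sequence given by
$\alpha_t=\rho_t$ and $\alpha_{u+1}=f_u(\alpha_u)$ for $u\ge t$. By (a) it
is infinite and $\alpha_u\ge\rho_u$. By (c) the position of $\alpha_u$ in
$L_u$ is eventually a constant $i$. From then on the prefixes of length
$i$ do not increase lexicographically, so they too are eventually
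constant. Thus every thread is eventually constant.

Take a thread whose final value $\beta$ is least. Take a time $t$, after
this thread has become constant, at which the run takes a marked
transition. Then $\rho_{t+1}<\rho_t\le\beta$, and $f_u(\beta)=\beta$ for
all $u\ge t$. By (b) the thread born at time $t+1$ stays strictly below
$\beta$. This contradicts the choice of $\beta$, so $\D$ is correct. \qed
\end{proof}

\paragraph{Algorithm.}
It is now enough to search among rankings with bounded values.
\begin{enumerate}
\item Compute $\R_0,\dots,\R_{k-1}$ by Proposition~\ref{prop:sum}, and
build $\B$.
\item Let $X$ be the set of all rankings with values in
$\{0,\dots,MN-1\}$. As long as some $x\in X$ violates (obs) or (unc) in
the transition system $X$, delete it.
\item If no remaining ranking is defined on all of $I$, report that there
is no correct controller. Otherwise take such a ranking as $\xin$, and
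output the controller $\D$ that Proposition~\ref{prop:small} builds
from~$X$.
\end{enumerate}

\begin{theorem}\label{thm:main}
The control problem of Section~\ref{sec:problem} is solvable in
\textsc{2exptime}, measured in the number $n$ of states of
$\A=\A_\Sys\times\A_{\neg\psi}$. More precisely, given $\A$, it is solved
in time $2^{\bigO(n^54^n+|\Act|)}$. If a correct controller exists, even
with infinite memory, then the algorithm outputs one with
$2^{\bigO(n^32^n)}$ states.
\end{theorem}

The proof chains Propositions~\ref{prop:rank} and~\ref{prop:small} and
counts the rankings. It is written out in the Appendix.

\section{Example}\label{sec:ex}

We use a variant of the bouncing ball of \cite{DN05,Cac06}, with $k=2$.
At each position $\w\cdot i$ the ball is at rest, and the uncontrollable
action \textit{stop} is observed. If the controller performs
\textit{lift-up} there, the ball bounces $\w$ times. Otherwise it rests
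until position $\w\cdot(i+1)$. We require that the ball bounce in
infinitely many of these periods.

Write $\ell=\{\textit{stop},\textit{lift-up}\}$ and $r=\{\textit{stop}\}$.
The bad words form the language $\{\ell,r\}^*r^\w$. In place of the
general automaton $\B$ we use an equivalent one with two states $p$
(initial) and $q$, and with the transitions
\[
 p\step{\ell,\,r}p,\qquad p\step{\ell,\,r}q,\qquad
 q\step{r}q\ \ \text{(marked)}.
\]
A controller that waits $i$ periods before its $i$-th lift is correct and
has infinite memory. It suggests the certificate $X=\{x_j:j<\w\}$, where
\[
 x_j(p)=\w,\qquad x_j(q)=j,
\]
and $j$ bounds the remaining waiting time. Indeed $x_j\step{r}x_{j'}$
holds iff $j'<j$, while $x_j\step{b}x_{j'}$ always holds for $b\ne r$.

The nodes have two types, given by the lists $(\w,j)$ and $(j,\w)$. Start
from $(x_0,(\w,0))$, the representative of the first type. A move to
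$x_j$ produces the list $(\w,j)$, and the jump returns to
$(x_0,(\w,0))$. So a single state of $\D$ is reachable. It has no
$r$-transition: this controller lifts the ball whenever it observes
\textit{stop}.

\section{Perspectives}

Propositions~\ref{prop:rank} and~\ref{prop:small} do not depend on how
$\B$ was built. With Remark~\ref{rem:loop} they give a memory bound of
$(N^2+1)^N$ for ordinary reactive synthesis, whenever the forbidden
behaviors are recognized by a B\"uchi automaton with $N$ states. This is
the kind of bound needed in \cite{KV05,SF07,FJR09}. One may ask whether
the same lists can add an exponential size bound to Kozen's argument
\cite{Koz88} for the full $\mu$-calculus. We have not addressed the
question, raised in \cite{Cac06}, of matching lower bounds.

\section*{Appendix: Proof of Theorem~\ref{thm:main}}

\paragraph{Correctness.}
If the algorithm outputs a controller, then the final set $X$ is a
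certificate, and the output is correct by Proposition~\ref{prop:small}.

Conversely, suppose that a correct controller exists, finite or not.
Proposition~\ref{prop:rank} gives a certificate.
Proposition~\ref{prop:small} gives a correct controller with at most $M$
states. Proposition~\ref{prop:rank} then gives a certificate $Y$ with all
values below $MN$. As long as $Y\subseteq X$, the elements of $Y$ satisfy
(obs) and (unc) in $X$, so step~2 never deletes one of them. The initial
state of $Y$ therefore survives, and the algorithm outputs a controller.

\paragraph{Complexity.}
By induction on $j$, a path of $\A_\Sys$ is in a state of level $j$ at
every position of the form $\gamma+\w^j$. A path of length $\w^k$ thus
visits at least $k+1$ states. If $k\ge n$ there is no bad word, and we
output at once a single state with all loops. So assume $k<n$.

There are at most $n^22^n|\Sigma|$ summaries, so step~1 takes time
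$2^{\bigO(n+|\Act|)}$. Step~2 starts with
\[
 (MN+1)^N=2^{\bigO(N^2\log N)}
\]
rankings, and in step~3 each of them gives at most $N!$ nodes. Both steps
take time polynomial in these numbers and in $|\Sigma|$. Since
$N\le n^22^n$, the total time is $2^{\bigO(n^54^n+|\Act|)}$. The output
has at most
\[
 M=2^{\bigO(N\log N)}=2^{\bigO(n^32^n)}
\]
states. Deleting transitions preserves (prod), so at each state it is
enough to keep one transition for each $o\subseteq\Act_o\setminus\Act_c$,
choosing the loop of (obs) when $o=\emptyset$. \qed

\end{document}
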